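# Quantiles control expectations in nonreversible Markov chain Monte Carlo simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative standard deviation stopping rule applies a single tolerance to posterior means and posterior quantiles. Its run length is proportional to an integrated autocorrelation time, which for a quantile is that of an indicator function. We ask whether a sampler that is cheap for every quantile must be cheap for every mean, and we prove that it must. For every Harris ergodic Markov chain, the largest integrated autocorrelation time of a square-integrable function is at most a universal constant times the largest integrated autocorrelation time of an indicator. No reversibility, mixing rate or higher moment is assumed. We also show that the constant exceeds 2.28, and we determine exactly how much the quantiles of a single function reveal about its mean.

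## 1 Introduction

A fixed-width rule ends a Markov chain Monte Carlo (MCMC) simulation once a confidence interval is short enough (Glynn and Whitt, 1992; Jones et al., 2006). Flegal and Gong (2013) proposed measuring the width against the posterior standard deviation, so that one tolerance serves for both expectations and quantiles. They contrast this with the quantile-based run lengths of Raftery and Lewis (1992), which Brooks and Roberts (1999) warn against when other quantities are of interest.

Because their rule puts the two tasks on one scale, the warning becomes a precise question. *Can a sampler stop quickly for every quantile, yet need far longer for some expectation?*

Let $X$ be a Harris ergodic chain on $\mathsf X\subseteq\mathbb R^d$, with kernel $P$ and nondegenerate invariant distribution $\pi$. For nonconstant $g\in L^2(\pi)$, put
$$
\sigma^2(g)=\limsup_{n\to\infty}\frac1n\operatorname{Var}_\pi\Big(\sum_{i<n}g(X_i)\Big),\qquad \tau(g)=\frac{\sigma^2(g)}{\operatorname{Var}_\pi g}.
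$$
As Section 2 explains, the worst limiting run lengths for expectations and for quantiles are proportional to
$$
\tau_E=\sup_g\tau(g)\qquad\text{and}\qquad\tau_Q=\sup_{0<\pi(A)<1}\tau(1_A).
$$
Our main result is that $\tau_E\le C_*\tau_Q$ for a universal constant $C_*$.

Both quantities have a history. Roberts and Rosenthal (2008) call a chain *variance bounding* when $\tau_E<\infty$. They develop the theory for reversible chains and ask for nonreversible analogues; see Brown et al. (2026) for recent work on related central limit questions. Fang et al. (2017) define thorough sampling through the autocorrelation times of all indicators and then pass to general functions. Effective sample sizes of indicators also underlie the diagnostics of Vehtari et al. (2021).

For a reversible chain, $1+\tau_E$ is twice the relaxation time. A comparison of $1+\tau_E$ with $1+\tau_Q$ can then be extracted from the capacitary inequality of Maz'ya (2011) or from the hitting time characterization of Hermon (2023). We claim no novelty for that case.

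Many samplers are not reversible, including deterministic-scan Gibbs and component-wise Metropolis samplers. For such chains the relaxation time $\|(I-P)^{-1}\|$ still bounds the variance of averages (Chatterjee, 2023; Xu, 2026), and Hermon (2023) also treats nonreversible hitting times. However, these times can be arbitrarily larger than $\tau_E$, because circulation makes autocorrelations cancel (Section 4.1). A comparison of $\tau_E$ with $\tau_Q$ must preserve that cancellation. We know of no earlier universal comparison for nonreversible chains.

Section 2 states the main theorem. Section 3 applies it to expectations and quantiles. Section 4 gives examples and ends with a discussion. The longer proofs are in the appendices.

## 2 Relative fixed-width run lengths

Suppose an estimator of a feature $\theta$ of $\pi$ has asymptotic variance $\sigma_\theta^2>0$ under the chain and $\lambda_\theta^2>0$ under independent sampling. The relative standard deviation rule is
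$$
T_3(\epsilon)=\inf\{n:\ 2z_{\delta/2}\hat\sigma_n/\sqrt n+p(n)\le\epsilon\hat\lambda_n\},
$$
where $z_{\delta/2}$ is a Normal critical value and $0<p(n)=o(n^{-1/2})$. If $\hat\sigma_n$ and $\hat\lambda_n$ are strongly consistent, Flegal and Gong (2013, Appendix A) show that
$$
\epsilon^2T_3(\epsilon)\to4z_{\delta/2}^2\,\sigma_\theta^2/\lambda_\theta^2\quad\text{w.p.1 as }\epsilon\to0.\tag{1}
$$
The ratio $\sigma_\theta^2/\lambda_\theta^2$ is $\tau(g)$ for the mean of $g$. It is $\tau(1_{\{g\le\xi_q\}})$ for the $q$th quantile $\xi_q$ of $g$ (Section 3.2).

Write $L_0^2$ for the mean-zero functions in $L^2(\pi)$, and set $g_0=g-\pi(g)$ and $\Delta=I-P$. We begin with a qualitative statement, proved by a renewal calculation in Appendix A.

**Proposition 1.** *If $\tau_Q<\infty$, then $\Delta$ has a bounded inverse on $L_0^2$.*

Whenever $\Delta$ is invertible, the martingale decomposition of Gordin and Lifšic (1978) shows that the limit superior defining $\sigma^2$ is a limit, and
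$$
\sigma^2(g)=2\langle g_0,\Delta^{-1}g_0\rangle-\|g_0\|^2.\tag{2}
$$
Thus $\tau_Q<\infty$ implies $\tau_E<\infty$, although the resulting bound depends on the chain. Appendix B removes that dependence.

**Theorem 1.** *There is a universal constant $C_*$ such that every Harris ergodic Markov chain satisfies*
$$
\tau_Q\le\tau_E\le C_*\tau_Q .
$$

*Remark 1.* Harris ergodicity is used only in Proposition 1. The theorem holds for any stationary chain with $\Delta$ invertible on $L_0^2$, including all finite irreducible chains.

## 3 Applications

### 3.1 Expectations

An assumption about indicators alone now gives both validity and a cost bound for every square-integrable function.

**Corollary 1.** *Suppose $\tau_Q<\infty$, $g\in L^2(\pi)$ and $\hat\sigma_n^2\to\sigma^2(g)>0$ w.p.1. Let $\hat\lambda_n$ be the sample standard deviation. Then $T_3(\epsilon)$ has limiting coverage $1-\delta$ for $\pi(g)$, and*
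$$
\lim_{\epsilon\to0}\epsilon^2T_3(\epsilon)\le4z_{\delta/2}^2C_*\tau_Q\quad\text{w.p.1.}
$$

*Proof.* By Proposition 1, Poisson's equation for $g$ has a solution in $L^2(\pi)$. This gives a functional central limit theorem (Meyn and Tweedie, 2009, Theorem 17.4.4). Coverage follows from Theorem 1 of Flegal and Gong (2013). The cost bound follows from (1) and Theorem 1 above. ∎

Applying Theorem 1 to linear combinations shows that the asymptotic covariance matrix of any vector of means is at most $C_*\tau_Q$ times its posterior covariance matrix. Hence the multivariate effective sample size of Vats et al. (2019) is at least $n/(C_*\tau_Q)$ in every dimension.

### 3.2 Quantiles

Let $g$ have distribution function $F_g$ and density $f_g$, and put $A=\{g\le\xi_q\}$. Under the conditions of the quantile central limit theorem of Doss et al. (2014),
$$
\sigma_\theta^2=\frac{\sigma^2(1_A)}{f_g(\xi_q)^2},\qquad\lambda_\theta^2=\frac{q(1-q)}{f_g(\xi_q)^2}.
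$$
The density therefore cancels from (1). If $\pi$ has no atoms, every event is, up to a null set, a quantile event of some uniformly distributed $g$. So $\tau_Q$ is the worst case over quantiles.

The slow quantile supplied by Theorem 1 need not be a quantile of the function whose mean is slow. The next result gives the exact price of insisting on this.

**Proposition 2.** *Fix a continuous distribution function $F_g$ with variance $\lambda^2<\infty$. Over all chains with $\tau_Q<\infty$ and all $g$ with this distribution,*
$$
\sup\frac{\tau(g)}{\sup_q\tau(1_{\{g\le\xi_q\}})}=\frac1{\lambda^2}\Big(\int\sqrt{F_g(y)(1-F_g(y))}\,dy\Big)^2.
$$

*Proof.* By (2), $\sigma$ is a continuous seminorm that vanishes on constants. Hence $\sigma(g)\le\int\sigma(1_{\{g\le y\}})\,dy$, which gives the upper bound.

For the lower bound, let $b(q)=\min\{q,1-q,\eta\sqrt{q(1-q)}\}$, which is concave and 1-Lipschitz. Consider a chain $(S,U)$ in which the sign $S=\pm1$ flips with probability $(1-r)/2$, and $U$ is then drawn afresh from the distribution function $q+Sb(q)$ on $(0,1)$. The kernel has finite rank and $U$ is marginally uniform. For functions $h$ of $U$,
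$$
\sigma^2(h)=\operatorname{Var}h+\frac{2r}{1-r}\Big(\int h\,db\Big)^2.
$$
Choose $2r/(1-r)=T/\eta^2$ and $g=F_g^{-1}(U)$. Every quantile of $g$ has $\tau\le1+T$, whereas
$$
\tau(g)=1+\frac T{\lambda^2}\Big(\int\eta^{-1}b(F_g(y))\,dy\Big)^2.
$$
Let $\eta\downarrow0$, using monotone convergence, and then let $T\to\infty$. ∎

The factor is about 2.47 for an exponential distribution. It is infinite when $1-F_g(y)=(y\log y)^{-2}$ for large $y$, even though the variance is finite. Thus Theorem 1 cannot be proved by examining only the level sets of $g$.

## 4 Examples

### 4.1 A walk on a cycle

On $\mathbb Z_m$, let the chain stay put or advance one step, each with probability $1/2$. The nontrivial eigenvalues $\zeta=(1+e^{i\vartheta})/2$ all satisfy $\operatorname{Re}(1-\zeta)^{-1}=1$. By (2), $\tau(g)=1$ for every $g$.

Yet $\|\Delta^{-1}\|$, the inverse conductance and the stationary hitting time of a half-cycle are all of order $m$. None of these quantities can serve as an intermediary in Theorem 1.

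### 4.2 Rare excursions

Take states $o,x_1,x_2,\dots,y_1,y_2,\dots$, parameters $p,r\in(0,1)$ and an integer $d\ge1$. Let $\Pr(Z\ge k)=r^k$ for $k\ge0$, and let $(I,J)$ equal $(Z,Z-d)$ or $(Z-d,Z)$ with equal probabilities.

At $o$ the chain stays put with probability $1-p$. Otherwise it visits $x_1,\dots,x_I,y_J,\dots,y_1$ and returns to $o$, where a nonpositive index gives an empty list. Revealing $I$ one step at a time shows that this is a Harris ergodic Markov chain.

For bounded $h$ with $h(o)=0$, let $\xi_h$ be the sum of $h$ over an excursion. The regenerative variance formula and Minkowski's inequality give, uniformly in $h$ as $p\to0$,
$$
\sqrt{\tau(h)}=(1+O(p))\big(E\xi_h^2/E\xi_{h^2}\big)^{1/2}+O(\sqrt p).
$$
With $c=(1+r^d)/2$, we have for $k,l\ge1$
$$
\Pr(I\ge k)=\Pr(J\ge k)=cr^k,\qquad2\Pr(I\ge k,J\ge l)=r^{k\vee(l+d)}+r^{(k+d)\vee l}.
$$

Every event or its complement omits $o$. For such an indicator $h$, expand $E\xi_h^2$ and sum over the larger index of each pair. This gives
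$$
\frac{E\xi_h^2}{E\xi_{h^2}}\le\frac{1+r}{1-r}+\frac{r^d}c\Big(d+\frac2{1-r}\Big).
$$
For $h(x_k)=h(y_k)=r^{-k/2}1_{\{k\le M\}}$, the same expansion gives
$$
\frac{E\xi_h^2}{E\xi_{h^2}}\to\frac{1+\sqrt r}{1-\sqrt r}\Big(1+\frac{r^{d/2}}c\Big)\quad\text{as }M\to\infty.
$$
Taking $r=e^{-4/d}$ and $d\to\infty$ yields
$$
C_*\ge\frac{2(1+e^{-2})^2}{1+7e^{-4}}>2.28.
$$

### 4.3 Discussion

The question of Section 1 has two answers. The quantiles of one function can be arbitrarily misleading about its mean. The quantiles of all functions determine the worst cost of a mean within a universal factor, however the sampler circulates. In particular, passing from indicators to general functions, as Fang et al. (2017) do, loses only a constant.

The theorem describes samplers and is not itself a diagnostic, since $\tau_Q$ is a supremum over all events. Our proof gives a very large constant, and we do not know the best value of $C_*$.

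## Appendix A. Proof of Proposition 1

We first fix notation for both appendices. For a stationary chain, put
$$
\mathcal E(u)=\langle u,\Delta u\rangle=\tfrac12E(u(X_1)-u(X_0))^2,\qquad\phi(A)=\Pr(X_0\in A,X_1\notin A)=\phi(A^c).
$$
The resolvent $R_t=(I+t\Delta)^{-1}$ is a Markov kernel preserving $\pi$. Since $\mathcal E\ge0$, we have $\|I-R_t\|\le1$. Set
$$
G_t=tR_t=(t^{-1}+\Delta)^{-1}=\int_0^\infty e^{-s/t}e^{-s\Delta}\,ds.
$$

We use Cheeger's inequality, applied to $(P+P^*)/2$, in two forms (Lawler and Sokal, 1988).

- If $\phi(A)\ge\Phi\pi(A)$ for all $A\subseteq\{w\ne0\}$, then $\mathcal E(w)\ge\Phi^2\|w\|^2/2$.
- If $\phi(A)\ge\Phi\pi(A)$ whenever $\pi(A)\le1/2$, the same bound holds for all $w\in L_0^2$.

Also, if $K$ is a nonnegative kernel dominated by a Markov kernel preserving $\pi$, telescoping $1_A-K^k1_A$ gives
$$
\langle1_A,K^k1_A\rangle\ge\pi(A)-k\langle1_A,1-K1_A\rangle.\tag{3}
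$$

Now suppose $\tau_Q<\infty$. Some power of $P$ has a $\pi$-density bounded below on $S\times S$, where $s=\pi(S)>0$ (Meyn and Tweedie, 2009, Theorem 5.2.1). Hence, for some $\alpha>0$,
$$
Kh=R_1h-\alpha\langle1_S,h\rangle1_S
$$
defines a nonnegative kernel. For $0<\eta<1/2$ put
$$
H=(I-(1-\eta)K)^{-1},\qquad M=\langle1,H1\rangle,\qquad\rho=(1-\eta)\alpha s.
$$
Since $K1=K^*1=1-\alpha s1_S$,
$$
\rho H1_S=1-\eta H1,\qquad\rho H^*1_S=1-\eta H^*1,
$$
and $\rho\langle1_S,H1\rangle=\rho\langle1_S,H^*1\rangle=1-\eta M>0$.

For $a=\pi(A)$, the rank-one inversion formula now gives
$$
\begin{aligned}
Y_\eta(A)&:=\langle1_A,(I-(1-\eta)R_1)^{-1}1_A\rangle-a^2/\eta\\
&=\langle1_A,H1_A\rangle+\frac{(a-\eta\langle1_A,H1\rangle)(a-\eta\langle1_A,H^*1\rangle)}{\eta(1-\eta M)}-\frac{a^2}\eta.
\end{aligned}
$$
Both factors in the numerator are nonnegative. It follows that
$$
Y_\eta(A)\ge\langle1_A,H1_A\rangle-2aM,\qquad Y_\eta(S)\ge s^2M-2s/\rho.\tag{4}
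$$

On the other hand, $(I-(1-\eta)R_1)^{-1}=I+(1-\eta)G_{1/\eta}$. For centered $h$ and $0<r<1$,
$$
2\sum_{k\ge0}r^k\langle h,P^kh\rangle-\|h\|^2=(1-r)^2\sum_{n\ge1}r^{n-1}\operatorname{Var}_\pi\Big(\sum_{i<n}h(X_i)\Big).
$$
Together these give $\limsup_{\eta\to0}Y_\eta(A)\le(\tau_Q+2)a$. By (4), $M$ stays bounded as $\eta\to0$. Hence there is $C_1<\infty$ such that
$$
\sum_{k\ge0}\langle1_A,K^k1_A\rangle\le C_1a\quad\text{for every }A.
$$

Let $\phi_1$ be $\phi$ for the kernel $R_1$. Summing the positive part of (3) yields
$$
\phi_1(A)+\alpha\pi(A\cap S)^2\ge a/(2C_1).
$$
If $\pi(A\cap S)\le s/2$, the minorization shows that the second term on the left is at most the first. One of $A$ and $A^c$ has this property, so
$$
\phi_1(A)\ge\min(a,1-a)/(4C_1)\quad\text{for every }A.
$$
By Cheeger's inequality, $I-R_1$ is coercive on $L_0^2$ and therefore invertible. So is $\Delta=(I+\Delta)(I-R_1)$. ∎

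## Appendix B. Proof of Theorem 1

Throughout, $C$ denotes a universal constant that may change between lines. When $\Delta$ is invertible on $L_0^2$, define
$$
N=\|\Delta^{-1}\|,\qquad\Gamma(h)=\langle h_0,\Delta^{-1}h_0\rangle,\qquad V(h)=\Gamma(h)-\|h_0\|^2.
$$
Then $\Gamma(\Delta u)=\mathcal E(u)$, so $\Gamma$ is a nonnegative quadratic form. The theorem rests on the following estimate, in which $N$ does not appear.

**Lemma 1.** *Suppose that $\Delta$ is invertible on $L_0^2$ and that, for all $h$ and $A$,*
$$
0\le V(h)\le\|h_0\|^2,\qquad V(1_A)\le\kappa\pi(A).\tag{5}
$$
*Then $V(f)\le C(\beta+\kappa e^{6/\beta})\|f\|^2$ for all $f\in L^2(\pi)$ and $0<\beta\le1/2$.*

### B.1 Reduction to Lemma 1

The inequality $\tau_Q\le\tau_E$ is immediate. By Proposition 1 we may assume that $\Delta$ is invertible. Put $\Lambda=(1+\tau_E)/2$. On $L_0^2$,
$$
(I-R_\Lambda)^{-1}=I+\Lambda^{-1}\Delta^{-1},
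$$
so the form $V$ of the kernel $R_\Lambda$ is $\Gamma/\Lambda$. By (2), it satisfies (5) with $\kappa=(1+\tau_Q)/(1+\tau_E)$, and its supremum over unit vectors is 1. Lemma 1 with a sufficiently small fixed $\beta$ gives
$$
1+\tau_E\le C_*(1+\tau_Q).\tag{6}
$$

To remove the additive constants, slow the chain down. Let $P_m$ move $(x,i)$ to $(x,i+1)$ for $1\le i<m$, and move $(x,m)$ to $(y,1)$ with $y\sim P(x,\cdot)$. Write $\bar h(x)=m^{-1}\sum_ih(x,i)$.

For centered $h$, the equation $(I-P_m)u=h$ is solved by
$$
u(x,i)=\sum_{j\ge i}h(x,j)+mP\Delta^{-1}\bar h(x).
$$
Invariant functions are constant, so $I-P_m$ is invertible on mean-zero functions. The asymptotic variance of $h$ under $P_m$ is $m\sigma^2(\bar h)$. Hence $\tau_E(P_m)\ge m\tau_E$.

If $h$ is an indicator with mean $a$, put $a_s=\pi(\bar h>s)$. By concavity,
$$
\sigma(\bar h)\le\int_0^1\sqrt{\tau_Qa_s(1-a_s)}\,ds\le\sqrt{\tau_Qa(1-a)}.
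$$
Hence $\tau_Q(P_m)\le m\tau_Q$. Apply (6) to $P_m$, divide by $m$ and let $m\to\infty$. ∎

It remains to prove Lemma 1. The plan is to split the Poisson solution into pieces whose images under $\Delta$ each have controlled height, while losing almost none of its energy. This follows the idea of IMS localization (Simon, 1983). The splitting uses a nearly straight curve built from a maximal-function weight, an idea from harmonic analysis (Coifman and Rochberg, 1980; David, 1982).

Assume (5) from now on. It implies
$$
\mathcal E(u)\le2\|\Delta u\|^2,\qquad V(h)\le2\kappa\|h\|_\infty\|h\|_1.\tag{7}
$$
For the second inequality, integrate the seminorm $\sqrt V$ over the level sets of $h_+$ and $h_-$ and use Cauchy–Schwarz.

### B.2 Two preliminary lemmas

The first lemma shows that a chain satisfying (5) has a single critical mass scale, namely $1/N$.

**Lemma 2.** *Suppose $N\ge240$.*

*(a) If $\pi(w\ne0)\le1/N$, then $\|w\|^2\le C\mathcal E(w)$.*

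*(b) There is a set $B$ with $1/960\le\pi(B)\le1/2$ and $\phi(B)\le3/N$.*

*Proof.* Let $h=1_A$ and $a=\pi(A)>0$. The function $\alpha(t)=\langle h,G_th\rangle$ is nondecreasing, and
$$
\alpha(t)=ta^2+t^{-1}\|G_th_0\|^2+\mathcal E(G_th).
$$
By (7), the last term is at most $2\|h-R_th\|^2\le2a$.

On $L_0^2$ we have $\|G_t\|=\|\Delta^{-1}(I-R_t)\|\le N$. The identity $G_{8N}=G_N+\frac7{8N}G_{8N}G_N$ therefore gives $\|G_{8N}h_0\|\le2\|G_Nh_0\|$. Consequently
$$
\alpha(N)\le\alpha(8N)\le8Na^2+\tfrac12\alpha(N)+2a.
$$

By (3), $\langle h,e^{-s\Delta}h\rangle\ge a-s\phi(A)$. Integrating up to $\ell=\min\{N,a/\phi(A)\}$ gives $\alpha(N)\ge a\ell/6$. Thus
$$
\min\{N,a/\phi(A)\}\le96Na+24.\tag{8}
$$
If $a\le1/N$, then (8) gives $\phi(A)\ge a/120$, and Cheeger's inequality proves (a).

For (b), choose a unit vector $\psi\in L_0^2$ with $\|\Delta\psi\|\le2/N$. By (7), $\mathcal E(\psi)\le8/N^2$. Cheeger's inequality supplies $B$ with $0<\pi(B)\le1/2$ and $\phi(B)\le5\pi(B)/N$. Now (8) gives $N/5\le96N\pi(B)+24$, so $\pi(B)\ge1/960$. ∎

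The second lemma majorizes a slowly varying function, up to a small error, by a regular function of $u$. For an interval $J$, write $b_J=\inf_Jb$.

**Lemma 3.** *Suppose $N\ge240$ and $0<\eta\le1/4$. Let $u,F\in L^2(\pi)$ with $F\ge0$ and $\|F\|\le1$. There is a bounded function $b:\mathbb R\to(0,\infty)$ such that*

*(i) $\int b^2\le CN/\eta$;*

*(ii) $|b(s)-b(t)|^2\le4\eta|s-t|$ for all $s,t$;*

*(iii) $|J|^{-1}\int_Jb\le Cb_J$ for every bounded interval $J$;*

*(iv) $\|(F-b(u)^2)_+\|^2\le C\{\mathcal E(F)+\eta\,\mathcal E(u)^{1/2}\}$.*

*Proof.* For $k,j\in\mathbb Z$, let $J_{kj}=[j2^k/\eta,(j+1)2^k/\eta)$ and
$$
E_{kj}=\{F>2^k,\ j-1<\eta2^{-k}u<j+2\}.
$$
Call $(k,j)$ *heavy* if $\pi(E_{kj})>1/N$ or $(k,j)=(0,0)$, and *light* otherwise. Apart from $(0,0)$, there are at most $3N\pi(F>2^k)$ heavy pairs for each $k$. Define
$$
W_0(s)=\sup_{(k,j)\text{ heavy}}\big(2^{k+2}-\eta\operatorname{dist}(s,J_{kj})\big)_+.
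$$
This function is bounded, nonzero and $\eta$-Lipschitz, and
$$
\int W_0\le\frac{20}\eta\Big(1+3N\sum_k4^k\pi(F>2^k)\Big)\le\frac{CN}\eta.
$$

Let $\zeta(s)=(1-\operatorname{dist}(s,[0,1]))_+$ and $\theta_k(y)=\min\{(y-2^k)_+,2^k\}$. The function
$$
w_{kj}=\theta_k(F)\,\zeta(\eta2^{-k}u-j)
$$
vanishes outside $E_{kj}$.

Suppose $F(x)>W_0(u(x))$. Choose $k$ with $2^{k+1}<F(x)\le2^{k+2}$ and $j$ with $u(x)\in J_{kj}$. This pair must be light, and $w_{kj}(x)=2^k\ge F(x)/4$. By Lemma 2(a),
$$
\|(F-W_0(u))_+\|^2\le16\sum_{\text{light}}\|w_{kj}\|^2\le C\sum_{k,j}\mathcal E(w_{kj}).
$$

Write $\nabla w=w(y)-w(x)$. We have $\sum_k|\nabla\theta_k(F)|=|\nabla F|$, as well as
$$
\sum_j\zeta(s-j)^2\le3,\qquad\sum_j|\zeta(s-j)-\zeta(t-j)|^2\le6|s-t|.
$$
Therefore
$$
\sum_{k,j}|\nabla w_{kj}|^2\le6|\nabla F|^2+12\eta|\nabla u|\sum_{2^k<F(x)}2^k\le6|\nabla F|^2+24\eta F(x)|\nabla u|.
$$
Integrating against $\pi(dx)P(x,dy)$ proves (iv) with $W_0$ in place of $b^2$.

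Finally we use the iteration of Rubio de Francia (1984). Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, and let $L\ge1$ bound its norm on $L^2(\mathbb R)$. Put
$$
b=\sum_{i\ge0}(2L)^{-i}\mathcal M^i\sqrt{W_0}.
$$
Then $b>0$, $b^2\ge W_0$ and $\int b^2\le4\int W_0$, which gives (i) and (iv). The operator $\mathcal M$ increases neither the supremum norm nor Hölder seminorms, which gives boundedness and (ii). Lastly, $\mathcal Mb\le2Lb$ gives (iii). ∎

### B.3 Proof of Lemma 1

Since $\sqrt V$ is a seminorm, we may assume $f\ge0$ and $\|f\|=1$. Put $\eta=\beta^2$, $t=1/\eta$ and $F=R_tf$.

**Step 1: the rapidly varying part.** Let $f_k=f1_{\{2^{k-1}<f\le2^k\}}$ and $p_k=\pi(f_k\ne0)$, so that $\sum_k4^kp_k\le4$. Set
$$
U_k=G_tf_k,\qquad h_k=\Delta U_k=f_k-R_tf_k.
$$
Then $\|h_k\|_\infty\le2^k$, $\|h_k\|_1\le2^{k+1}p_k$, $\|U_k\|_\infty\le t2^k$ and $\|U_k\|_1\le t2^kp_k$. By (7), $V(h_k)\le4\kappa4^kp_k$.

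For $j>k$, the bilinear form associated with $V$ satisfies
$$
|V(h_j,h_k)|=\big|\tfrac12\langle h_j,U_k\rangle+\tfrac12\langle U_j,h_k\rangle-\langle h_j,h_k\rangle\big|\le Ct2^{j+k}p_j.
$$
Use this bound when $|j-k|\ge m$ and Cauchy–Schwarz otherwise. With $m=\lceil3\log_2(1/\beta)\rceil$,
$$
V(f-F)\le C(m\kappa+t2^{-m})\le C(\beta+\kappa e^{6/\beta}).\tag{9}
$$

It remains to bound $V(F)$. If $N<240$, then $V(F)\le\|F_0\|^2\le N^2/t^2\le C\beta$ and we are done. So assume $N\ge240$. Note that $F\ge0$, $\|F\|\le1$ and $\mathcal E(F)=t^{-1}\langle F,f-F\rangle\le\eta$.

**Step 2: a weighted bound.** Take $B$ from Lemma 2, and let $D$ be either $B$ or $B^c$. Define
$$
c=\frac{\pi(F1_D)}{\pi(D^c)}\le960,\qquad h=F1_D-c1_{D^c},\qquad u=\Delta^{-1}h,
$$
and
$$
\rho(x)^2=\int(u(y)-u(x))^2P(x,dy).
$$
Then $\|\rho\|^2=2\mathcal E(u)=2\Gamma(h)\le4\|h\|^2\le C$.

Let $b$ be given by Lemma 3 for $u$ and $F$, and put
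$$
W(s)=\inf_{s'}\{b(s')^2+|s-s'|\},\qquad\Theta(s)=\int_{-\infty}^sW.
$$
The function $W$ is 1-Lipschitz, and (ii) gives $b^2/2\le W\le b^2$. By (i), $0\le\Theta\le CN/\eta$. Taylor's formula gives
$$
W(u)h\le\Delta[\Theta(u)]+\rho^2/2.
$$
By stationarity,
$$
\int_D\Delta[\Theta(u)]\,d\pi=E\big[\Theta(u(X_1))\{1_D(X_1)-1_D(X_0)\}\big]\le\|\Theta\|_\infty\,\phi(B).
$$
Since $\phi(B)\le3/N$, the factors of $N$ cancel, and
$$
\int_DF\,b(u)^2\,d\pi\le C/\eta.\tag{10}
$$

**Step 3: a nearly straight curve.** For $y\in\mathbb R$, let $\gamma(y)\in\ell^2(\mathbb Z)$ be the vector $\big((1-|y-k|)_+\big)_k$, normalized to have length one. The map $\gamma$ is Lipschitz, and its coordinates are nonnegative with sum at most $\sqrt2$. Define
$$
\Psi(s)=\int_0^s\gamma(\beta\log b(s'))\,ds'.
$$
By (iii) and Jensen's inequality, the nonnegative function $\log(b/b_J)$ has average at most $C$ on $J$. So if $J$ has endpoints $s$ and $s'$,
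$$
\big|\Psi(s')-\Psi(s)-(s'-s)\gamma(\beta\log b_J)\big|\le C\beta|J|.\tag{11}
$$
In particular, $|\Psi(s')-\Psi(s)|^2\ge(1-C\beta)|s'-s|^2$, and hence
$$
\sum_k\mathcal E(\Psi_k(u))\ge(1-C\beta)\Gamma(h).\tag{12}
$$

We next establish an approximate chain rule. Put
$$
I_x=[u(x)-\rho(x),u(x)+\rho(x)],\qquad\omega(x)=b_{I_x},\qquad v(x)=\gamma(\beta\log\omega(x)).
$$
Suppose $\rho=\rho(x)>0$. Let $J$ have distinct endpoints $u(x)$ and $u(y)$, and set $J'=J\cup I_x$. By (iii), both $b_J$ and $\omega(x)$ lie between $b_{J'}$ and $Cb_{J'}|J'|/\min(|J|,2\rho)$. Therefore
$$
|\log(b_J/\omega(x))|\le C(1+\rho/|J|+|J|/\rho).
$$
Combining this with (11),
$$
\big|\Psi(u(y))-\Psi(u(x))-v(x)(u(y)-u(x))\big|\le C\beta(|J|+\rho+|J|^2/\rho).
$$
Integrating against $P(x,dy)$ yields
$$
|\Delta[\Psi(u)]-vh|\le C\beta\rho\qquad\pi\text{-a.e.}\tag{13}
$$
Where $\rho=0$, both sides of (13) vanish.

**Step 4: applying the hypothesis on indicators.** Let
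$$
F'=\min(F,2\omega^2)1_D,\qquad h'=F'-c1_{D^c}.
$$
Then $|h'|\le|h|$. By (ii), $b(u)^2\le2\omega^2+8\eta\rho$, so
$$
|h-h'|\le(F-b(u)^2)_++8\eta\rho.
$$
By (iv), $\|h-h'\|\le C\beta$. Together with (13), this gives
$$
\Delta[\Psi_k(u)]=v_kh'+d_k,\qquad\sum_k\|d_k\|^2\le C\beta^2.\tag{14}
$$

On $\{v_k\ne0\}$ we have $|\beta\log\omega-k|<1$. Thus $\omega^2$ varies on that set by a factor of at most $e^{4/\beta}$. Since $F'\le2\omega^2$ and $\omega\le b(u)$, inequalities (7) and (10) give
$$
\sum_kV(v_kF')\le C\kappa e^{4/\beta}\int\omega^2F'\sum_kv_k\,d\pi\le C\kappa e^{4/\beta}/\eta\le C\kappa e^{6/\beta}.
$$
Likewise $\sum_kV(cv_k1_{D^c})\le C\kappa$. Because $|v|=1$, it follows that
$$
\sum_k\Gamma(v_kh')\le\|h\|^2+C\kappa e^{6/\beta}.
$$

Now use (12), (14) and $\Gamma(d_k)\le2\|d_k\|^2$:
$$
\begin{aligned}
(1-C\beta)\Gamma(h)&\le\sum_k\Gamma(v_kh'+d_k)\\
&\le(1+\beta)\sum_k\Gamma(v_kh')+(1+\beta^{-1})\sum_k\Gamma(d_k)\\
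&\le\|h\|^2+C(\beta+\kappa e^{6/\beta}).
\end{aligned}
$$
Since $h$ is centered and $\Gamma(h)\le C$, we obtain $V(h)\le C(\beta+\kappa e^{6/\beta})$.

Finally, $V(F1_D)\le2V(h)+2c^2\kappa$. Applying this with $D=B$ and $D=B^c$ bounds $V(F)$, and (9) completes the proof. ∎

## References

Brooks, S. P. and Roberts, G. O. (1999). On quantile estimation and Markov chain Monte Carlo convergence. *Biometrika*, 86.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Chatterjee, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

Coifman, R. R. and Rochberg, R. (1980). Another characterization of BMO. *Proc. Amer. Math. Soc.*, 79.

David, G. (1982). Courbes corde-arc et espaces de Hardy généralisés. *Ann. Inst. Fourier*, 32.

Doss, C. R., Flegal, J. M., Jones, G. L. and Neath, R. C. (2014). Markov chain Monte Carlo estimation of quantiles. *Electron. J. Stat.*, 8.

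Fang, Y., Cao, Y. and Skeel, R. D. (2017). Quasi-reliable estimates of effective sample size. arXiv:1705.03831.

Flegal, J. M. and Gong, L. (2013). Relative fixed-width stopping rules for Markov chain Monte Carlo simulations. arXiv:1303.0238.

Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Ann. Appl. Probab.*, 2.

Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.*, 19.

Hermon, J. (2023). Relaxation times are stationary hitting times of large sets. arXiv preprint.

Jones, G. L., Haran, M., Caffo, B. S. and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.*, 101.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 309.

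Maz'ya, V. (2011). *Sobolev Spaces*, 2nd ed. Springer.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Raftery, A. E. and Lewis, S. M. (1992). How many iterations in the Gibbs sampler? In *Bayesian Statistics 4*. Oxford University Press.

Roberts, G. O. and Rosenthal, J. S. (2008). Variance bounding Markov chains. *Ann. Appl. Probab.*, 18.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.*, 106.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*, 38.

Vats, D., Flegal, J. M. and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika*, 106.

Vehtari, A., Gelman, A., Simpson, D., Carpenter, B. and Bürkner, P.-C. (2021). Rank-normalization, folding, and localization: an improved $\widehat R$ for assessing convergence of MCMC. *Bayesian Anal.*, 16.

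Xu, R. (2026). Singular-value gap of nonreversible Markov processes. arXiv:2606.01683.
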